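# Sharp Iteration Bounds for Newton's Method with a One- or Two-dimensional Search on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bartholomew-Biggs (2003) gave a convergence theorem, with no iteration bound, for a Newton method which searches the plane of the Newton and steepest descent vectors. We determine the worst-case rate of this method on strongly convex functions. Suppose that, on a convex level set, the Hessian is $L$-Lipschitz with eigenvalues at least $m>0$, and put $\chi=L^2(f(x_0)-f^*)/m^3$. If the trust-region expansion factor is at least $\sqrt2$, the method reaches its quadratically convergent phase in $O(1+\chi^{7/16})$ iterations. The bound involves neither the dimension nor the largest eigenvalue. It also holds for the ordinary Newton method with an Armijo, Wolfe or exact line search, whose classical bound is $O(1+\chi)$.

The exponent $7/16$ cannot be reduced for these methods, nor for exact minimization over the plane. The examples which show this have dimension growing with $\chi$ and take the acceptance constants to be less than $1/2$. Both results extend to Hölder continuous Hessians.

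## 1 Introduction

We are concerned with minimizing a twice continuously differentiable function $f$ on $\mathbb R^n$, with gradient $g$ and Hessian $G$. When the Newton step $p=-G^{-1}g$ does not reduce $f$ enough, one can shorten it or look for a better step in the plane of $p$ and $g$. Neither remedy needs a second linear system. The second goes back to Powell (1970) and was developed by Byrd et al (1988).

Algorithm 2 of Bartholomew-Biggs (2003) is a method of this kind. Theorem 3 of that paper states that it converges to a stationary point if the eigenvalues of $G$ satisfy $m<|\lambda|<M$ on a neighbourhood of a strong local minimum. Eigenvalues cannot cross the gap around zero on a connected set, so the theorem concerns positive definite Hessians. We ask how many iterations are needed in that setting.

Suppose that $G\succeq mI$, that $G$ has Lipschitz constant $L$, and that $f^*$ is the least value of $f$. The natural measure of difficulty is

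$$\chi=L^2(f(x_0)-f^*)/m^3 .$$

The following results bound the number of iterations which precede quadratic convergence when $\chi$ is large.

*(i)* The standard analysis of Newton's method with backtracking gives $O((M/m)^2\chi)$ (Boyd & Vandenberghe (2004), section 9.5). The theory of self-concordance (Nesterov & Nemirovskii (1994)) improves this to $O(\chi)$.

*(ii)* Hanzely et al (2022, 2024) obtain an $O(k^{-2})$ rate for damped Newton steps in terms of the size of the level set in local Hessian norms. Estimating that size from $m$ and $L$, we find that their bound gives $O(\chi^{5/8})$.

*(iii)* The step rule of Polyak & Tremba (2020) needs $O(L\|g(x_0)\|/m^2)$ iterations, a quantity which is at least of order $\chi^{1/2}$. The path-following scheme of Dvurechensky & Nesterov (2018) achieves $\chi^{1/2}$ up to logarithms. This is the smallest exponent known to us for a method which solves one unshifted Newton system per iteration.

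*(iv)* Methods which solve shifted systems $(G+\lambda I)s=-g$ do better. Cubic regularization needs $O(\chi^{1/4})$ iterations (Nesterov & Polyak (2006)). Acceleration brings the exponent down to the optimal value $1/7$ (Monteiro & Svaiter (2013), Arjevani et al (2019)). Such steps generally lie outside the plane of $p$ and $g$.

Bounds which rest on the steepest descent direction, including the accelerated one of He & Jiang (2026), grow with $M$.

We prove that the exact exponent is $7/16$ for the two-dimensional method (with expansion factor at least $\sqrt2$) and for the usual Newton line searches. This improves on *(i)*–*(iii)*. It also shows that none of these methods can match *(iv)* in the worst case. For a Hessian which is Hölder continuous with exponent $\nu\in(0,1]$, the exponent becomes

$$1-\mu^2,\qquad\text{where}\quad \mu=\frac{2+\nu}{2+2\nu}. \tag{1.1}$$

Section two establishes some properties of the two-dimensional step and section three states the algorithms. The upper bound is proved in section four and the matching lower bound in section five. Section six discusses the scope of the results.

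## 2 The two-dimensional step

Let $G$ be positive definite and $g\ne0$. Norms are Euclidean. The Newton step, the Cauchy step and the quadratic model are

$$p=-G^{-1}g,\qquad q=-\frac{g^Tg}{g^TGg}\,g,\qquad Q(s)=g^Ts+\tfrac12s^TGs .$$

(The source paper has a second scaling of $q$, which is not used when $G\succeq mI$.) Put

$$E=-g^Tp=g^TG^{-1}g,\qquad E_c=-g^Tq .$$

The Cauchy–Schwarz inequality gives $0<E_c\le E$, with equality only when $q=p$. We also have $p^Tq>0$ and $\|q\|=E_c/\|g\|\le E/\|g\|\le\|p\|$. Since $p^TGq=q^TGq=E_c$,

$$Q(\alpha q+\beta p)=\frac{E_c}{2}\left[(\alpha+\beta-1)^2-1\right]+\frac{E-E_c}{2}\left[(\beta-1)^2-1\right]. \tag{2.1}$$

For $0<\rho\le1$, let $s(\rho)=\alpha q+\beta p$, where $(\alpha,\beta)$ minimizes (2.1) on the circle $\alpha^2+\beta^2=\rho^2$. In particular $s(1)=p$.

**Lemma 1** If $0<\rho\le1$ and $s$ is either $s(\rho)$ or $\rho p$, then

$$Q(s)\le-\rho E/2\qquad\text{and}\qquad \rho\|p\|/\sqrt2\le\|s\|\le\sqrt2\,\rho\|p\| . \tag{2.2}$$

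**Proof**
We have $Q(s(\rho))\le Q(\rho p)=-(\rho-\rho^2/2)E\le-\rho E/2$. The upper bound on $\|s\|$ follows from $\|q\|\le\|p\|$ and $|\alpha|+|\beta|\le\sqrt2\rho$. It remains to bound $\|s(\rho)\|$ from below.

If $E_c=E$ then $s(\rho)=\min(1,\sqrt2\rho)\,p$ and the bound holds. Suppose therefore that $E_c<E$. If $\alpha<0$, both brackets in (2.1) are larger than they are at $(0,\rho)$. If $\alpha>\beta$, exchanging $\alpha$ and $\beta$ preserves the first bracket and reduces the second. The minimizer thus has $0\le\alpha\le\beta$, so that $\beta\ge\rho/\sqrt2$. Since $p^Tq>0$, we get $\|s(\rho)\|\ge\beta\|p\|\geq\rho\|p\|/\sqrt2$. ∎

## 3 The algorithms

### 3.1 The trust-region algorithm

A trial step $s$ is called acceptable if

$$\sigma=\frac{f(x+s)-f(x)}{Q(s)}\ \ge\ \eta_1 . \tag{3.1}$$

When $G$ is positive definite, an iteration of the method of Bartholomew-Biggs (2003) is as follows. We keep its original name. The radius $\Delta$ is initially $\|p\|$.

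**Algorithm 2**

1. If $p$ is acceptable, set $s=p$.
2. Otherwise set $\rho=\min(1,\Delta/\|p\|)$, halve $\rho$ until $s(\rho)$ is acceptable, and set $s=s(\rho)$.
3. Set $x^+=x+s$ and

$$\Delta^+=\begin{cases}k_1\|s\|&\text{if }|\sigma-1|\le\tau_1\\ k_2\|s\|&\text{if }\sigma\le\tau_2\\ \|s\|&\text{otherwise.}\end{cases}$$

We assume throughout that

$$0<\eta_1<1,\qquad 0<\tau_1,\tau_2<\tfrac12,\qquad 0<k_2<1,\qquad k_1\ge\sqrt2 .$$

The source paper asks only that $k_1>1$. Its argument, however, supposes that the halving in step 2 starts from a value of $\rho$ which is not already too small, and the update of $\Delta$ does not make this automatic. Lemma 4 below supplies the missing estimate, and is the only place where $k_1\ge\sqrt2$ is needed.

### 3.2 Four related methods

Let $0<\eta<1/2$ and $\eta<\eta'<1$. We also consider the following rules.

*(a) Backtracking.* Take $x^+=x+\gamma p$, where $\gamma$ is the first of $1,\frac12,\frac14,\dots$ for which

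$$f(x+\gamma p)\le f(x)-\eta\gamma E. \tag{3.2}$$

*(b) Wolfe search.* Take $x^+=x+\gamma p$, where $\gamma>0$ satisfies (3.2) and $g(x+\gamma p)^Tp\ge-\eta'E$, with $\gamma=1$ whenever this is allowed. This is Algorithm 1 of the source paper in the positive definite case.

*(c) Exact line search.* Minimize $f(x+\gamma p)$ over $\gamma$.

*(d) Exact plane search.* Minimize $f(x+\alpha q+\beta p)$ over $\alpha$ and $\beta$.

In analysing these rules we take $\eta_1=2\eta$ and $\tau_1=1/4$, with $\eta=1/4$ for *(c)* and *(d)*. By (2.2), an acceptable step $\gamma p$ with $\gamma\le1$ then satisfies (3.2).

All five methods are unaffected by multiplying $f$ by a positive constant or by scaling $x$ uniformly.

## 4 Convergence analysis

**Assumption A** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex. There are constants $m,H>0$ and $\nu\in[0,1]$ such that, for all distinct $x,y\in\Omega$,

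$$G(x)\succeq mI,\qquad \|G(x)-G(y)\|\le H\|x-y\|^\nu .$$

The eigenvalue bounds of the source paper, imposed on $\Omega$, give Assumption A with $\nu=0$ and $H=M$. When $\nu>0$ no upper bound on $G$ is involved.

Under Assumption A there is a unique minimizer $x^*$. We write $\delta(x)=f(x)-f^*$ and $\delta_k=\delta(x_k)$, and we suppose that no iterate equals $x^*$. Until Theorem 2 we divide $f$ by $m$, so that $m=1$. For $x,x+s\in\Omega$ we then have the standard inequalities

$$|f(x+s)-f(x)-Q(s)|\le\tfrac12H\|s\|^{2+\nu},\qquad \|g(x+s)-g-Gs\|\le H\|s\|^{1+\nu}, \tag{4.1}$$

$$\|x-x^*\|^2\le2\delta\le\|g\|^2,\qquad \|p\|^2\le E . \tag{4.2}$$

It follows that

$$\delta(x+p)\le\tfrac12H^2\|p\|^{2+2\nu}\qquad\text{if } x+p\in\Omega. \tag{4.3}$$

Define

$$\tau=\min(\tau_1,1-\eta_1),\qquad r(E)=\left(\frac{\tau\sqrt E}{3H}\right)^{1/(1+\nu)} .$$

**Lemma 2** Let $s$ be as in Lemma 1 and suppose that $\rho\|p\|\le r(E)$. Then $|\sigma-1|\le\tau$, and in particular $s$ is acceptable.

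**Proof**
By (2.2) and (4.2),

$$|Q(s)|\ge\tfrac12\rho E\ge\tfrac12\rho\|p\|\sqrt E. \tag{4.4}$$

Hence

$$\tfrac12H\|s\|^{2+\nu}\le\tfrac32H(\rho\|p\|)^{2+\nu}\le\tfrac12\tau\rho\|p\|\sqrt E\le\tau|Q(s)| .$$

The result follows from (4.1) once we know that $x+s\in\Omega$.

Let $t$ be the largest number in $[0,1]$ with $x+ts\in\Omega$. It is positive because $g^Ts<0$. Convexity of $Q$ gives $Q(ts)\le tQ(s)$, and so (4.1) gives $f(x+ts)-f(x)\le t(1-\tau)Q(s)<0$. Thus $x+ts$ is interior to $\Omega$, which forces $t=1$. ∎

The next lemma shows that $E$ cannot be small far from the solution, however large $G$ may be. The device of testing the model on the segment from $x$ to $x^*$ is taken from Nesterov & Polyak (2006).

**Lemma 3** At every point of $\Omega$,

$$E\ \ge\ e(\delta):=\min\left\{\delta,\ \tfrac12H^{-1/(1+\nu)}\delta^{\mu}\right\}.$$

**Proof**
Let $d=x^*-x$ and $0\le t\le1$. Convexity gives $f(x+td)-f(x)\le-t\delta$. Since $Q\ge-E/2$ everywhere, (4.1) and (4.2) give

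$$f(x+td)-f(x)\ge-\tfrac12E-\tfrac12Ht^{2+\nu}(2\delta)^{1+\nu/2}.$$

Therefore

$$E\ge t\delta\left(2-2^{1+\nu/2}Ht^{1+\nu}\delta^{\nu/2}\right).$$

For $t=\min\{1,\frac12(H\delta^{\nu/2})^{-1/(1+\nu)}\}$ the bracket is at least 1 and $t\delta=e(\delta)$. ∎

Write $e_k=e(\delta_k)$ and $r_k=r(e_k)$. The numbers $r_k$ do not increase, and Lemma 3 shows that $r_k\le r(E)$ at $x_k$.

**Lemma 4** If iteration $k$ of Algorithm 2 rejects the Newton step, then the value of $\rho$ which it accepts satisfies $\rho\|p\|\ge k_2r_k/3$.

**Proof**
We show at the same time, by induction, that

$$\Delta_{k+1}\ge k_2r_{k+1}/3\qquad\text{for all } k\ge0. \tag{4.5}$$

*Case 1: the Newton step is accepted.* By (4.3) and $e_{k+1}\le\delta_{k+1}$, we have $r_{k+1}^{1+\nu}\le\sqrt{\delta_{k+1}}/H\le\|p\|^{1+\nu}$. Hence $\Delta_{k+1}\ge k_2\|p\|\ge k_2r_{k+1}$.

*Case 2: the Newton step is rejected and $\rho\|p\|>r_k/2$.* The assertion of the lemma holds, and (2.2) gives $\Delta_{k+1}\ge k_2\|s\|>k_2r_k/3$.

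*Case 3: the Newton step is rejected and $\rho\|p\|\le r_k/2$.* Lemma 2 shows that $\|p\|>r_k$, so that $\rho<1/2$. It also shows that $2\rho$ would have been accepted, so no halving took place. Thus $\rho\|p\|=\Delta_k$. This excludes $k=0$, since $\Delta_0=\|p\|$. The induction hypothesis now gives $\rho\|p\|\ge k_2r_k/3$. Moreover $|\sigma-1|\le\tau_1$ by Lemma 2, and so

$$\Delta_{k+1}=k_1\|s\|\ge k_1\Delta_k/\sqrt2\ge\Delta_k .$$

Since $r_{k+1}\le r_k$, (4.5) holds in every case. ∎

**Theorem 1** Under Assumption A with $m=1$, each of the five methods satisfies

$$\delta_k-\delta_{k+1}\ \ge\ c\,\min\left\{e_k,\ H^{-1/(1+\nu)}e_k^{\mu}\right\}, \tag{4.6}$$

where $c>0$ depends only on the constants of the method.

**Proof**
We have $r_k\sqrt{e_k}\ge(\tau/3)H^{-1/(1+\nu)}e_k^\mu$. By (4.4) and Lemma 3, it is therefore enough to show that $f$ decreases by a constant multiple of $\rho E$, for some $\rho$ such that either $\rho$ or $\rho\|p\|/r_k$ is bounded below by a positive constant.

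For Algorithm 2 the decrease is at least $\eta_1\rho E/2$. Either $\rho=1$ or Lemma 4 applies.

For *(a)* the decrease is at least $\eta\gamma E$. By Lemma 2, either $\gamma=1$ or $\gamma\|p\|>r_k/2$.

For *(b)* the decrease is again at least $\eta\gamma E$. The second Wolfe condition and (4.1) give

$$\gamma E+H\gamma^{1+\nu}\|p\|^{2+\nu}\ge(1-\eta')E .$$

Hence either $\gamma\ge(1-\eta')/2$, or else $H(\gamma\|p\|)^{1+\nu}\ge(1-\eta')\sqrt E/2$. The latter implies $\gamma\|p\|\ge(1-\eta')r_k$.

Methods *(c)* and *(d)* reduce $f$ at least as much as *(a)* would from the same point. ∎

We can now prove the main upper bound.

**Theorem 2** Suppose that Assumption A holds. Then the iterates of Algorithm 2 (with the constants of section 3.1), and those of methods *(a)*–*(d)*, converge to $x^*$ at the following rates.

*(i)* Let $0<\nu\le1$, and put $\delta_*=m(m/H)^{2/\nu}$ and $\chi=\delta_0/\delta_*$. For any $\varepsilon>0$ we have $\delta_k\le\varepsilon$ after at most

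$$C\left(\chi^{1-\mu^2}+\log\log(16+\delta_*/\varepsilon)\right) \tag{4.7}$$

iterations, where $C$ depends only on $\nu$ and the constants of the method. For $\nu=1$ and $H=L$ the first term is $(L^2\delta_0/m^3)^{7/16}$.

*(ii)* If $\nu=0$ and $H\ge m$, then $\delta_{k+1}\le(1-\tfrac12c\,m^2/H^2)\,\delta_k$, with $c$ as in Theorem 1.

**Proof**
Take $m=1$. In case *(ii)* we have $\mu=1$ and $e_k=\delta_k/(2H)$, so the assertion is (4.6).

In case *(i)* we may scale $x$ and $f$ so that $m=H=1$ and $\delta_0=\chi$. The function $h(z)=\min(z,z^\mu)$ is increasing and satisfies $h(z/2)\ge h(z)/2$. Since $e_k\ge h(\delta_k)/2$, Theorem 1 gives

$$\delta_k-\delta_{k+1}\ge\tfrac12c\,h(h(\delta_k))=\tfrac12c\min\left(\delta_k,\ \delta_k^{\mu^2}\right). \tag{4.8}$$

While $\delta_k\ge1$, concavity of $z^{1-\mu^2}$ turns this into

$$\delta_{k+1}^{1-\mu^2}\le\delta_k^{1-\mu^2}-\tfrac12c(1-\mu^2).$$

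Hence $\delta_k<1$ after $O(\chi^{1-\mu^2})$ iterations. By (4.8), a bounded number of further iterations takes $\delta_k$ below any given positive constant.

It remains to treat small $\delta$. Suppose that $\|p\|>r$, where $r=r(E)$. Then $\sqrt E>r$, so $r^{1+\nu}=\tau\sqrt E/3$ implies $r^\nu>\tau/3$. Applying Lemma 2 and (4.4) with $\rho=r/\|p\|$, we obtain

$$\delta\ge\tfrac12\eta_1r\sqrt E>\tfrac12\eta_1(\tau/3)^{2/\nu}.$$

Once $\delta$ is below this constant we must therefore have $\|p\|\le r(E)$. The Newton step is then acceptable, and so $E\le2\delta/\eta_1$.

Because $|g(x+p)^Tp|\le E^{1+\nu/2}$, the Newton step also satisfies the second Wolfe condition once $\delta$ is below a further constant. From then on each method takes the Newton step or a better one, and (4.3) gives

$$\delta_{k+1}\le\tfrac12(2\delta_k/\eta_1)^{1+\nu}.$$

This yields the second term of (4.7). Convergence of the iterates follows from (4.2). ∎

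Part *(ii)* covers the eigenvalue hypothesis of the source paper. It gives a relative decrease of order $(m/M)^2$ per iteration, whereas the constants there correspond to $(m/M)^3$.

## 5 A worst-case example

The exponent $\mu^2$ in (4.8) arises from two separate losses, one in Lemma 2 and one in Lemma 3. We now show that both can occur on every iteration of a long run.

We prescribe the iterates first and then build the function, as do Mascarenhas (2007), Cartis et al (2010) and Jarre & Toint (2016) for other purposes. Releasing coordinates one after another recalls the example of Du et al (2017). In our construction a vector $y$ drifts slowly over a sphere, across which $f$ has high curvature. One further variable $w$ oscillates. It limits the step length and prevents the Newton steps from carrying $y$ inside the sphere.

### 5.1 Parameters and iterates

Fix $\nu\in(0,1]$. For Algorithm 2 assume that $\eta_1<1/2$. Let $\omega\in(0,1/100)$ be a small constant such that $\frac12-2\omega$ exceeds $\eta_1,\tau_1,\tau_2$ for Algorithm 2, or exceeds $\eta$ for the other methods. One more smallness condition on $\omega$ appears in the proof of Lemma 5.

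Fix $C^\infty$ functions $S,Z$ on $\mathbb R$ and an integer $A$ as follows.

- $S$ is even and convex, $S''=0$ outside $(-1,1)$, $S(0)=0$, $S'(1)=1$ and $S''(0)=2$.
- $Z$ is odd, $0\le Z'\le1$, $Z'=1$ on $[-1+\omega,1-\omega]$ and $Z'=0$ outside $(-1,1)$.
- $A\ge100$ and $4\max|Z''|\le\omega A$.

Let $\ell$ be large, with $\ell^\nu$ a power of 2. Until section 5.3, the symbols $O$, $o$ and $\sim$ refer to $\ell\to\infty$. Put

$$U=\ell^{1+\nu},\qquad W=U^{2/(2+\nu)},\qquad D=W^{1+\nu}.$$

Then

$$DW=U^2,\qquad \ell U=D^{2\mu^2},$$

and each of $\ell,W,U,D$ is of smaller order than the next. For $\nu=1$ these four numbers are $t^3,t^4,t^6,t^8$, where $t=\ell^{1/3}$. Put also

$$T=A\ell^\nu,\qquad b=\left(\tfrac34A\ell U\right)^{1/2},\qquad N=\left\lfloor \frac{D^2}{b^2}\right\rfloor\sim\frac{4}{3A}(D^2)^{1-\mu^2}. \tag{5.1}$$

For integers $j$, let $Y(j)=-b+2bj/T$ when $0\le j\le T$. Let $Y(j)=-b$ for $j<0$ and $Y(j)=b$ for $j>T$. The intended iterates are $x_k=(y_k,w_k)\in\mathbb R^{N+T}\times\mathbb R$, for $0\le k\le N$, where

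$$(y_k)_i=Y(k+T-i),\qquad w_k=(-1)^k\ell .$$

The entries of $y_k$ are $Y(0),\dots,Y(T-1)$, together with $k$ copies of $b$ and $N-k$ further copies of $-b$. Hence $R=\|y_k\|$ does not depend on $k$. Since $Tb^2=O(U^2)$, we have $R\sim D$.

Write $s_k=x_{k+1}-x_k=(v_k,-2w_k)$. The vector $v_k$ has entries $2b/T$ in the $T$ positions holding $Y(0),\dots,Y(T-1)$, and zeros elsewhere. Using $\|y_{k+1}\|=\|y_k\|$, we find

$$\|v_k\|^2=3\ell^2,\qquad \|s_k\|^2=7\ell^2,\qquad y_{k+1}^Tv_k=-y_k^Tv_k=\tfrac32\ell^2 . \tag{5.2}$$

Every entry of $y_k$ is nondecreasing in $k$, so distinct iterates are at least $\sqrt3\,\ell$ apart.

### 5.2 The function

**Lemma 5** For all sufficiently large $\ell$ there is a function $f$ which satisfies the inequalities of Assumption A on the whole space, with $m=\frac12$ and $H$ independent of $\ell$, and which has the following properties for $0\le k<N$.

*(i)* The Newton step at $x_k$ is $p_k=\ell^\nu s_k$.

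*(ii)* $g(x_{k+1})^Ts_k=0$.

*(iii)* The ratio $(f(x_{k+1})-f(x_k))/g(x_k)^Ts_k$ is within $3\omega/2$ of $\frac12$.

*(iv)* $f(x_k+js_k)>f(x_k)$ for all real $j\ge2$.

*(v)* $D^2/3<\delta_0<5D^2$ and $\delta_N>\delta_0/2$.

**Proof**

*Step 1: a preliminary function.* Let

$$\zeta=\frac1T\sum_{j=0}^{T-1}Z'(Y(j)/b).$$

At most $\omega T+1$ terms differ from 1, so $1-2\omega\le\zeta\le1$ for large $\ell$. Define numbers $\kappa,\Gamma,a$ by

$$2U\kappa=W-\frac{3\ell U}{2R},\qquad \Gamma=3\zeta U-\tfrac32\ell,\qquad a=\Gamma-\ell-R\kappa . \tag{5.3}$$

Since $\ell U/R\sim W\ell/U=o(W)$, we have $R\kappa\sim U/2$. Thus $\kappa>0$, $\kappa\to0$ and $0<a<3U$. Let

$$V(y,w)=\frac{\|y\|^2-R^2}{2R}+\kappa\ell\,[S(w/\ell)-S(1)],$$

$$P(z)=RW\,[S(z/W)+z/W],\qquad F(z)=-3\ell U\,Z(z/b),$$

and

$$f_0(y,w)=\tfrac12(\|y\|^2+w^2)+P(V(y,w))+\sum_iF(y_i)+a\ell S(w/\ell)+7(|w|-\ell)_+^{2+\nu}. \tag{5.4}$$

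Here $z_+=\max(z,0)$. The function $P$ is convex, with $0\le P'\le2R$, $P(0)=0$, $P'(0)=R$ and $P''(0)=2R/W$. As $V$ is convex, so is $P(V)$. Since $3\ell U=4b^2/A$, we have

$$F'(z)=-(4b/A)\,Z'(z/b),\qquad |F''|\le\omega .$$

Hence $\nabla^2f_0\succeq(1-\omega)I$, and this remains true if the last term of (5.4) is omitted.

*Step 2: Hölder continuity.* A matrix function which is bounded by $K\lambda^\nu$ and has Lipschitz constant $K\lambda^{\nu-1}$, for some $\lambda>0$, is $\nu$-Hölder with constant $2K$. We apply this observation to the terms of $\nabla^2f_0$.

The Hessian of $P(V)$ is $P''\nabla V\nabla V^T+P'\nabla^2V$. Everywhere,

$$P''=O(W^\nu),\quad P'''=O(W^{\nu-1}),\quad \|\nabla^2V\|=O(\ell^\nu/D),\quad \|\nabla^3V\|=O(\ell^{\nu-1}/D).$$

Note also that $\ell^\nu/D\le1/W$. The derivatives $P''(V)$ and $P'''(V)$ vanish unless $|V|<W$. In that region $\|y\|^2\le R^2+2R(W+\kappa\ell)$, and so $\|\nabla V\|\le2$. It follows that:

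- $P''\nabla V\nabla V^T$ is $O(W^\nu)$, with derivative $O(W^{\nu-1})$;
- $P'\nabla^2V$ is $O(\ell^\nu)$, with derivative $O(\ell^\nu/W+\ell^{\nu-1})=O(\ell^{\nu-1})$;
- the second derivative of $a\ell S(w/\ell)$ is $O(\ell^\nu)$, with derivative $O(\ell^{\nu-1})$;
- the diagonal Hessian of $\sum F(y_i)$ is bounded by $\omega$, with Lipschitz constant $O(1/b)$.

The observation applies with $\lambda=W,\ell,\ell,1$ respectively. The last term of (5.4) has a $\nu$-Hölder second derivative with constant at most 42. Thus the Hölder constant of $\nabla^2f_0$ is bounded independently of $\ell$.

*Step 3: the Newton equation holds approximately.* At $x_k$ we have $V=0$, $\nabla V=(y_k/R,(-1)^k\kappa)$ and $S''(w_k/\ell)=0$. Write $F'(y_k)$ for the vector of values $F'((y_k)_i)$, and $F''(y_k)$ for the corresponding diagonal matrix. Then

$$\nabla f_0(x_k)=\left(2y_k+F'(y_k),\ (-1)^k\Gamma\right), \tag{5.5}$$

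$$\nabla^2f_0(x_k)=\begin{pmatrix}2I+F''(y_k)&0\\0&1\end{pmatrix}+\frac{2R}{W}\nabla V\nabla V^T .$$

Let $p_k=\ell^\nu s_k$, so that $\|p_k\|=\sqrt7\,U$. By (5.2) and (5.3),

$$\nabla V^Tp_k=-\frac{3\ell U}{2R}-2U\kappa=-W .$$

The large term $2y_k$ therefore cancels in the residual $d_k=\nabla^2f_0(x_k)p_k+\nabla f_0(x_k)$, leaving

$$d_k=\left(2\ell^\nu v_k+F'(y_k)+\ell^\nu F''(y_k)v_k,\ \ (-1)^k(\Gamma-2U-2R\kappa)\right).$$

The vector $2\ell^\nu v_k+F'(y_k)$ has entries $(4b/A)(1-Z'(Y(j)/b))$ for $0\le j<T$, and is zero elsewhere. Its squared norm is thus at most

$$4(1-\zeta)\|\ell^\nu v_k\|^2\le8\omega\|p_k\|^2 .$$

The term containing $F''$ has norm at most $\omega\|p_k\|$. The last component of $d_k$ has modulus $|3\zeta-3+o(1)|\,U\le3\omega\|p_k\|$. Altogether,

$$\|d_k\|\le4\sqrt\omega\,\|p_k\| .$$

*Step 4: removing the residual.* The symmetric rank-two matrix (Powell (1970))

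$$B_k=-\frac{d_kp_k^T+p_kd_k^T}{\|p_k\|^2}+\frac{d_k^Tp_k}{\|p_k\|^4}\,p_kp_k^T$$

satisfies $B_kp_k=-d_k$ and $\|B_k\|\le12\sqrt\omega$. Fix a smooth function $\xi$ which equals 1 near 0 and vanishes on $[\frac14,\infty)$. Set

$$f(x)=f_0(x)+\frac12\sum_{k=0}^{N-1}\xi\!\left(\frac{\|x-x_k\|^2}{\ell^2}\right)(x-x_k)^TB_k(x-x_k).$$

The added terms have disjoint supports. By the product rule, their second and third derivatives have norms at most $C_0\sqrt\omega$ and $C_0\sqrt\omega/\ell$, where $C_0$ depends only on $\xi$. Our final condition on $\omega$ is $\omega+C_0\sqrt\omega\le\frac12$.

With this choice $G\succeq\frac12I$, even without the last term of (5.4), and the Hölder constant remains bounded. Values and gradients at $x_0,\dots,x_N$ are unchanged, while $G(x_k)=\nabla^2f_0(x_k)+B_k$ for $k<N$. This proves *(i)*.

*Step 5: the remaining properties.* Because $Z'(\pm1)=0$,

$$F'(y_k)^Tv_k=F'(y_{k+1})^Tv_k=-6\zeta\ell U .$$

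Equations (5.2), (5.3) and (5.5) now give

$$g(x_{k+1})^Ts_k=3\ell^2-6\zeta\ell U+2\ell\Gamma=0,$$

$$g(x_k)^Ts_k=-3\ell^2-6\zeta\ell U-2\ell\Gamma=-12\zeta\ell U .$$

The first of these is *(ii)*. Only the sum of the $F(y_i)$ takes different values at $x_k$ and $x_{k+1}$, so

$$f(x_{k+1})-f(x_k)=F(b)-F(-b)=-6Z(1)\,\ell U. \tag{5.6}$$

The ratio in *(iii)* is therefore $Z(1)/(2\zeta)$, and *(iii)* follows from $1-\omega\le Z(1)\le1$.

For *(iv)*, recall that $f$ is convex without the last term of (5.4), and that this term vanishes with its gradient at $x_k$. At $x_k+js_k$ we have $|w|-\ell=2(j-1)\ell$. Hence, for $j\ge2$,

$$f(x_k+js_k)-f(x_k)\ge-12j\,\ell U+28(j-1)\,\ell U>0 .$$

For *(v)*, strong convexity with $m=\frac12$ gives $\delta_0\le\|g(x_0)\|^2\sim4D^2$. Next, $V(0,0)<0$ gives $f^*\le f(0)\le0$. Therefore

$$\delta_N\ge f(x_N)\ge\tfrac12R^2-3\ell U(N+T)\ge\left(\tfrac12-4/A-o(1)\right)D^2>D^2/3 .$$

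Finally, (5.6) gives $\delta_0-\delta_N\le6\ell UN\le8D^2/A<\delta_N$. ∎

### 5.3 Searching the plane

Lemma 5 settles the behaviour of the line searches. To handle the two-dimensional methods, we add variables which contribute almost nothing to $f$ but dominate its gradient.

Fix a large $\ell$. Let $J=\mathrm{diag}(1,2,\dots,N+1)$, let $\mathbf 1$ be the vector of ones, and for $\Lambda\ge1$ put

$$\hat f(x,u)=f(x)+\tfrac12\Lambda\,u^TJu .$$

This function has the same $m$ and $H$ as $f$. We start from $(x_0,\Lambda^{-3/4}\mathbf 1)$. In this subsection limits are taken as $\Lambda\to\infty$.

**Lemma 6** For $0\le k\le N$, the iterates $(\hat x_k,u_k)$ of Algorithm 2, or of method *(d)*, applied to $\hat f$ satisfy

$$\hat x_k\to x_k,\qquad \Lambda\|u_k\|^2\to0 .$$

**Proof**
We use induction and include two further claims. The first is that

$$u_k=\Lambda^{-3/4}\pi_k(J)\mathbf 1, \tag{5.7}$$

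where $\pi_k$ is a polynomial of degree at most $k$, depending on $\Lambda$, with $\pi_k(0)\to(1-\ell^{-\nu})^k$. The second, for Algorithm 2, is that $\Delta_k\to\sqrt7\,\ell$ when $k\ge1$. All the claims hold for $k=0$.

Suppose that they hold for some $k<N$. By Lagrange interpolation, $\pi_k(0)$ is a fixed linear combination of $\pi_k(1),\dots,\pi_k(N+1)$. So $\|\pi_k(J)\mathbf 1\|$ is bounded away from zero, and

$$\|\Lambda Ju_k\|\to\infty. \tag{5.8}$$

The gradient and Newton step of $\hat f$ are $\hat g=(g(\hat x_k),\Lambda Ju_k)$ and $\hat p=(p(\hat x_k),-u_k)$, where $p(\hat x_k)\to p_k$. A step $-\alpha'\hat g+\beta\hat p$ produces

$$u_{k+1}=\left((1-\beta)I-\alpha'\Lambda J\right)u_k. \tag{5.9}$$

Thus (5.7) passes to $k+1$ provided that $\beta\to\ell^{-\nu}$.

*Case 1: Algorithm 2.* By (5.8), the Cauchy step is $-\hat g$ multiplied by a positive number which is eventually at most $2/\Lambda$. Its $x$-part therefore tends to zero, its $u$-part is $O(\|u_k\|)$, and $E_c\le2\|\hat g\|^2/\Lambda\to0$. Meanwhile $E$ tends to its positive value for $f$ at $x_k$.

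Consider a trial whose parameter $\rho$ tends to $\bar\rho\in(0,1]$. By (2.1), its coefficients $(\alpha,\beta)$ tend to $(0,\bar\rho)$. The $x$-part of the trial point tends to $x_k+\bar\rho p_k$, and its $u$-part is $O(\|u_k\|)$, so contributes nothing to $\hat f$ in the limit.

If $\bar\rho\ge2\ell^{-\nu}$, the trial is rejected for large $\Lambda$ by Lemma 5*(iv)*. This includes the Newton step. If $\bar\rho=\ell^{-\nu}$, then $\sigma$ tends to the ratio of Lemma 5*(iii)* divided by $1-\ell^{-\nu}/2$. For large $\ell$ this limit is within $2\omega$ of $\frac12$, and hence strictly between $\max(\eta_1,\tau_2)$ and $1-\tau_1$. The trial is then accepted, and $\Delta_{k+1}=\|s\|\to\sqrt7\,\ell$.

For $k=0$ the values tried are $1,\frac12,\frac14,\dots$, so the one accepted is $\ell^{-\nu}$. For $k\ge1$ the first value tried after the Newton step is $\Delta_k/\|\hat p\|\to\ell^{-\nu}$. In either event all the claims hold for $k+1$.

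*Case 2: exact plane search.* The value of $\hat f$ does not increase, so $\hat x_{k+1}$ and $u_{k+1}$ are bounded. The vectors $g(x_k)$ and $p_k$ are linearly independent, since $p_k\neq0$ vanishes in $N$ positions where $g(x_k)$ has entries $\pm2b$. Hence $\alpha'$ and $\beta$ are bounded. By (5.9), $\alpha'\Lambda Ju_k$ is then bounded, and (5.8) forces $\alpha'\to0$.

Every limit point of $\hat x_{k+1}$ therefore lies on the line through $x_k$ with direction $p_k$. By Lemma 5*(ii)*, the unique minimizer of $f$ on that line is $x_{k+1}$. On the other hand, comparison with the step $\ell^{-\nu}\hat p$ gives

$$\limsup\left[f(\hat x_{k+1})+\tfrac12\Lambda u_{k+1}^TJu_{k+1}\right]\le f(x_{k+1}).$$

It follows that $\hat x_{k+1}\to x_{k+1}$, that $\beta\to\ell^{-\nu}$ and that $\Lambda\|u_{k+1}\|^2\to0$. ∎

**Theorem 3** Let $0<\nu\le1$ and $m,H>0$. Consider Algorithm 2 with $\eta_1<1/2$, or one of the methods *(a)*, *(c)*, *(d)*. There are problems with arbitrarily large $\chi$, in $O(\chi^{1-\mu^2})$ variables, which satisfy the inequalities of Assumption A on the whole space and for which

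$$\delta_k>\delta_0/2\qquad\text{for all } k\le c'\chi^{1-\mu^2}.$$

Here $c'>0$ depends only on $\nu$ and the constants of the method. The same holds for method *(b)* with a suitable choice among the Wolfe steps. In particular, the exponent in (4.7) cannot be reduced for any of the five methods.

**Proof**
For *(a)*–*(c)* take the function of Lemma 5. Properties *(i)* and *(ii)* of that lemma show that an exact line search leads from $x_k$ to $x_{k+1}$. By *(iv)*, backtracking rejects $\gamma=1,\frac12,\dots,2\ell^{-\nu}$, and by *(iii)* it accepts $\gamma=\ell^{-\nu}$. By *(ii)* and *(iii)*, this step satisfies both Wolfe conditions.

For Algorithm 2 and *(d)* take $\hat f$. By Lemma 6, the strict inequalities of Lemma 5*(v)* hold for its iterates when $\Lambda$ is large enough.

In each case the initial gap is not halved in $N$ iterations. Since $m$ and $H$ do not depend on $\ell$, $\chi$ lies between two constant multiples of $D^2$. By (5.1), $N$ is of order $\chi^{1-\mu^2}$. The dimension is at most $2N+T+2=O(N)$.

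Scaling $x$ and $f$ produces any prescribed $m$ and $H$ without changing $\chi$ or the behaviour of the methods. ∎

## 6 Discussion and Conclusions

For strongly convex functions with a Lipschitz Hessian, the convergence theorem of Bartholomew-Biggs (2003) can be replaced by the iteration bound

$$O\!\left(\left(\frac{L^2(f(x_0)-f^*)}{m^3}\right)^{7/16}+\log\log\left(16+\frac{m^3}{L^2\varepsilon}\right)\right),$$

and the exponent $7/16$ is exact. The algorithm needs no alteration beyond the restrictions on its constants stated above. The same exponent governs the ordinary damped Newton method.

Theorem 3 also separates these methods from cubic regularization, whose exponent is $1/4$. Even exact minimization over the plane of the Newton and steepest descent vectors does not close the gap.

Several questions are not settled here. Our examples have dimension growing with $\chi$, so the exponent may be smaller in a fixed dimension. The example for the two-dimensional methods has a very large condition number, and a moderate condition number allows the steepest descent direction to help. Theorem 3 applies to the stated step rules, and a different rule for damping the Newton step might do better. Finally, we have not treated indefinite or singular Hessians, and our results are worst-case statements in exact arithmetic.
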